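# The Price of Markov Equilibria: Minimax Rates for Time-Inconsistent Reinforcement Learning with Continuous States

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how many samples are needed to learn an $\varepsilon$-subgame perfect equilibrium (SPE) of a time-inconsistent (TIC) problem with $T$ periods, a $d$-dimensional state, Lipschitz rewards and non-expansive dynamics. For time-consistent problems the answer is of order $\varepsilon^{-(d+2)}$. We prove that for Markov policies under TIC it is $\varepsilon^{-(dT+2)}$, so that the dimension is multiplied by the horizon. The lower bound holds for hyperbolic and quasi-hyperbolic discounting, for any degree of present bias, and even if equilibrium is required only on average. We then show that memory removes the horizon from the exponent. With memory, the rate is $\varepsilon^{-(d+2)}$ when every self maximizes an expectation, and $\varepsilon^{-(2d+2)}$ for the full Björk–Murgoci class of criteria. All three rates are tight up to one logarithmic factor. We also separate Markov policies from policies with memory under the mean-variance criterion.

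## 1 Introduction

A performance criterion is time-inconsistent (TIC) if a plan that is best today need not remain best tomorrow. Hyperbolic discounting (Laibson, 1997) and mean-variance preferences are the standard examples. Following Strotz (1955), a sophisticated agent treats her selves at different dates as the players of a game and follows a subgame perfect equilibrium (SPE). Björk and Murgoci (2014) characterize Markov SPE policies for a large class of criteria by an extended Bellman system.

Lesmana and Pun (2021) turn the search for such policies into a reinforcement learning (RL) problem. Their backward policy iteration (BPI) finds an SPE when action values can be evaluated exactly at every state. For continuous states they propose Q-learning and actor-critic versions, in which action values are fitted from samples and the actor is Markov. These versions come without guarantees, and the basic question behind them remains: with continuous states, is an equilibrium as easy to learn as an optimal policy?

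There is reason for doubt. In a time-consistent (TC) problem, a future self switches action only where the present self is also indifferent, and so Lipschitz data give Lipschitz values. Under TIC, the present self may care a great deal about a choice to which the future self is indifferent. Economists have long observed that computed equilibria with present bias are very sensitive to the model; see Laibson and Maxted (2023). One might hope that a tolerance $\varepsilon$, randomized actions or a better approximator would remove this sensitivity.

In this paper, we answer the question by finding the minimax sample complexity. For Markov policies, the exponent of $1/\varepsilon$ rises from $d+2$ to exactly $dT+2$, whatever the algorithm or approximator. The cause is that each self can be made to amplify by a factor of order $1/\varepsilon$. A displacement of the state of order $\varepsilon^T$ then determines the first action in every approximate Markov equilibrium.

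Our second contribution is to show that this cost comes from the Markov restriction. If the policy may remember the last self who deviated, the TC exponent $d+2$ is recovered for all criteria given by an expectation. If the criterion is also nonlinear in the expected terminal state, the optimal exponent is $2d+2$. It is attained, with constants polynomial in $T$, by a policy that carries one auxiliary copy of the state. Memory is of no help in a TC Markov decision process, but under TIC it changes the rate of learning.

The paper is structured as follows. Section 2 sets up the problem, states the main theorem and reviews related works. Section 3 proves the lower bounds, and Section 4 gives three training algorithms that match them. Section 5 treats the mean-variance criterion, and Section 6 lists what remains open.

## 2 Preliminaries

In this section, we specify the problems, the policies and the learning task.

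### 2.1 Finite-Horizon TIC Problems with Continuous States

Let $\mathcal T\doteq\{0,\dots,T-1\}$. The state space is $\mathcal X\doteq[-1,1]^d$ with the maximum norm $|\cdot|$, and the action set $\mathcal U$ has $A<\infty$ elements. The state evolves by
$$X_{t+1}=\varphi_t(X_t,U_t,\omega_t),$$
where the noises $\omega_t$ are independent. Player $t$, the self at time $t$, observes $X_t=x$ and evaluates the future by the criterion of Björk and Murgoci (2014) and Lesmana and Pun (2021),
$$\mathbb E\Big[\sum_{s=t}^{T-1}\mathcal R_{t,s}(x,X_s,U_s)+\mathcal F_t(x,X_T)\Big]+\mathcal G_t\big(x,\mathbb E[X_T]\big).\tag{1}$$

**Assumption 1.** Each map $\varphi_t(\cdot,u,\omega)$ is 1-Lipschitz. The functions $\mathcal R,\mathcal F,\mathcal G$ take values in $[-1,1]$ and are 1-Lipschitz in each $\mathcal X$-valued argument.

This assumption holds throughout. It ensures that the dynamics amplify nothing by themselves. The subclass $\mathcal G\equiv0$ contains non-exponential discounting and state-dependent utilities.

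We write $x^k$ for the $k$th coordinate of $x$, $\operatorname{clip}$ for coordinatewise projection onto $[-1,1]$, and $\mathrm{TV}$ for total variation distance. All maps are measurable.

### 2.2 Approximate SPE and Sample Complexity

**Definition 2 (Policies).** A *policy with memory* keeps a variable $m_t$, observed by player $t$, in a set $\mathcal M_t(X_t)$ of admissible values. The initial value $m_0$ is a function of $X_0$. The action is drawn from $\pi_t(\cdot\mid X_t,m_t)$. The next value $m_{t+1}\in\mathcal M_{t+1}(X_{t+1})$ is drawn from a kernel that depends on $(X_t,m_t,U_t,X_{t+1})$ and is specified for every action and next state. A policy is *Markov* if its memory is trivial.

Every history-dependent policy is of this form. Let $Q_t(x,m,u)$ be the value of (1) when player $t$ takes action $u$ at $(x,m)$ and the policy is followed afterwards. As in Lesmana and Pun (2021), players compare single actions. The *gap* of player $t$ is
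$$\Delta_t(x,m)\doteq\max_uQ_t(x,m,u)-\sum_u\pi_t(u\mid x,m)\,Q_t(x,m,u).$$

**Definition 3 (Approximate SPE).** A policy is an *$\varepsilon$-SPE* if $\Delta_t(x,m)\le\varepsilon$ for all $t$, $x$ and $m\in\mathcal M_t(x)$. A Markov policy is an *$\varepsilon$-SPE on average* if $\mathbb E[\Delta_t(X_t)]\le\varepsilon$ for all $t$, when $X_0$ is uniform on $\mathcal X$ and the policy is followed.

The second notion is weaker. We use it only to strengthen a lower bound.

**Definition 4 (Sample Complexity).** A learner knows the criterion but not the dynamics. It makes at most $N$ adaptive queries $(t,x,u)$, each answered by a fresh draw of $\varphi_t(x,u,\omega_t)$, and then outputs a policy. The *sample complexity* $N(\varepsilon)$ of a class of problems is the least $N$ for which some learner outputs an $\varepsilon$-SPE with probability at least $3/4$ on every problem in the class.

**Theorem 5 (Minimax Rates).** *Fix $d\ge1$, $T\ge2$ and $A\ge2$. There are $c,C>0$ such that, for all small $\varepsilon$,*
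$$c\,\varepsilon^{-\chi}\le N(\varepsilon)\le C\,\varepsilon^{-\chi}\log(1/\varepsilon),$$
*where*

1. *$\chi=dT+2$ if the output must be Markov, both for general $\mathcal G$ and for $\mathcal G\equiv0$;*
2. *$\chi=d+2$ if memory is allowed and $\mathcal G\equiv0$;*
3. *$\chi=2d+2$ if memory is allowed and $\mathcal G$ is general.*

### 2.3 Related Works

Table 1 compares Theorem 5 with the TC case. To our knowledge, neither the TIC rates nor the separation between the two rows was known.

| Exponent $\chi$ | TC | TIC, $\mathcal G\equiv0$ | TIC, general $\mathcal G$ |
|---|---|---|---|
| Markov policies | $d+2$ | $dT+2$ (Theorems 10, 14) | $dT+2$ (Theorems 10, 14) |
| Policies with memory | $d+2$ | $d+2$ (Theorems 13, 16) | $2d+2$ (Theorems 13, 18) |

**Table 1:** Minimax exponents under Assumption 1.

**RL with continuous states.** In the TC case the optimal values are Lipschitz, and value iteration on a net gives the familiar exponent $d+2$; see Shah and Xie (2018) for a lower bound. Maran et al. (2024) show that transitions with Lipschitz constant $L>1$ cost a further factor exponential in the horizon. That factor comes from expansion in the dynamics, and it does not change the exponent of $\varepsilon$.

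**SPE policy search in RL.** Dai et al. (2023) learn equilibrium mean-variance strategies. Huang et al. (2026) prove convergence of entropy-regularized policy iteration for diffusions with a known model. Cao and Wang (2026) do so for countable states under strong discounting and derive $\varepsilon$-equilibrium guarantees. Guo et al. (2026) develop a model-free deterministic policy gradient method and prove convergence of its inner iterations. These works analyze particular algorithms and do not give minimax rates.

**Approximation of dynamic games.** Hellwig et al. (1990) approximate continuous games of perfect information by finite ones. Saldi et al. (2024) construct approximate Markov equilibria from finite models under setwise continuity of the kernel. They stress that weak continuity suffices for zero-sum games and teams but not for general-sum games. Our lower bound puts a statistical price on this difficulty. Our algorithms borrow two classical devices. One is the punishment of the last deviator (Abreu, 1988). The other is control with a guide (Krasovskii and Subbotin, 1988), which Averboukh (2017) applies to nonzero-sum differential games.

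## 3 Lower Bounds

In this section, we construct the hard problems. They use the actions $0$ and $1$, and any further action is a copy of $0$. A real number $w$ used as a state stands for $(w,0,\dots,0)$, and $\xi$ is a standard normal variable.

### 3.1 Gaussian Smoothing and Hidden Perturbations

**Lemma 6.** *(i) If $|W|\le S$ and $H(b)\doteq\mathbb E[W(b+\sigma\xi)]$, then*
$$\sigma H'(b)=\mathbb E[\xi W(b+\sigma\xi)],\qquad|H'|\le S/\sigma,\qquad|H''|\le S/\sigma^2.$$
*(ii) Let $p:\mathbb R\to[0,1]$ and $\iota\in\{-1,1\}$. If $\mathbb E\big[|\xi|\,|p(\xi)-\mathbf 1\{\iota\xi>0\}|\,;\,|\xi|\le3\big]\le\frac1{20}$, then $\iota\,\mathbb E[\xi p(\xi)]\ge\frac13$.*

*Proof.* For (i), differentiate the normal density $\phi$ and use $\mathbb E|\xi|\le1$ and $\mathbb E|\xi^2-1|=4\phi(1)\le1$. For (ii), $\iota\,\mathbb E[\xi p(\xi)]\ge\phi(0)-2\phi(3)-\frac1{20}>\frac13$. ∎

Given $0<h\le\frac14$, divide $[0,1]\times[-1,1]^{d-1}$ into cubes $C_1,\dots,C_M$ of side $1/\lfloor1/(4h)\rfloor$. Then $M\ge(8h)^{-d}$. For $\theta\in[-1,1]^M$, define the 1-Lipschitz function
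$$b_\theta(x)\doteq\theta_i\min\{h,\operatorname{dist}(x,\partial C_i)\}\ \text{ on }C_i,\qquad b_\theta(x)\doteq0\ \text{ if }x^1<0.$$
The *core* of $C_i$ is the set of its points at distance at least $h$ from $\partial C_i$. On it, $b_\theta=\theta_ih$. The cores have equal volumes and together fill at least a fraction $2^{-d-1}$ of $\mathcal X$. The next lemma is a version of Assouad's argument (see Tsybakov, 2009).

**Lemma 7.** *Let $\Theta\subset[-1,1]$ be finite and let $\theta$ be uniform on $\Theta^M$. Consider problems indexed by $\theta$ with a common criterion. Suppose that the law of the answer to a query at $x$ depends on $\theta$ only through $b_\theta(x)$, and has Kullback–Leibler divergence at most $h^2/(2\sigma^2)$ from the law for $\theta=0$.*

*(i) After $N$ queries the posterior of $\theta$ is a product $\rho_1\otimes\dots\otimes\rho_M$, and $\bar\delta\doteq\frac1M\sum_i\mathrm{TV}(\rho_i,\mathrm{Unif}(\Theta))$ satisfies $\mathbb E[\bar\delta]\le\frac h{2\sigma}\sqrt{N/M}$.*

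*(ii) Let $\Theta=\{-1,1\}$. If, with probability at least $3/4$, the learner recovers all but a fraction $1/16$ of the coordinates of $\theta$, then $N\ge M\sigma^2/(8h^2)$.*

*Proof.* The likelihood of the transcript is a product of factors that each involve at most one $\theta_i$. Hence the posterior is a product, and the mutual information between $\theta$ and the transcript equals $\sum_i\mathbb E[\mathrm{KL}(\rho_i\|\mathrm{Unif}(\Theta))]$. This is at most the average divergence of the transcript's law from its law for $\theta=0$, which is at most $Nh^2/(2\sigma^2)$ by the chain rule. The inequalities of Pinsker and Jensen give (i).

In (ii), the expected fraction of errors is at most $\frac5{16}$ and at least $\frac12-\mathbb E[\bar\delta]$. Thus $\mathbb E[\bar\delta]\ge\frac3{16}$, and (i) applies. ∎

### 3.2 Markov Policies

Let $D:\{0,\dots,T\}\to[0,1]$ be a discount function with
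$$D(0)=1,\qquad D(1)>0,\qquad J\doteq D(2)-D(1)^2\ne0.\tag{2}$$
Every hyperbolic or quasi-hyperbolic discount function with nonzero present bias satisfies (2). Set
$$S\doteq\sum_{k=0}^TD(k),\quad\kappa_*\doteq\min\Big\{\frac{D(1)}4,\frac{|J|}{64}\Big\},\quad K\doteq\frac{2^{d+8}}{\kappa_*},\quad\lambda\doteq K\varepsilon,\quad\sigma_t\doteq\lambda^{T-1-t},$$
and assume that $\lambda\le\kappa_*/(48S)$. We use the 1-Lipschitz cutoffs
$$a(w)\doteq\min\{\tfrac14,(\tfrac12-|w|)_+\},\qquad\psi(w)\doteq\max\{-a(w),\min\{w,a(w)\}\}.$$
For $|w|\le\frac14$ we have $a(w)=\frac14$ and $\psi(w)=w$. Both vanish for $|w|\ge\frac12$.

**The hard problems.** Take $h\doteq\lambda^T=\lambda\sigma_0$ and $\theta\in\{-1,1\}^M$. Let $b_0\doteq b_\theta$, and let $b_t(x)\doteq\psi(x^1)$ for $t\ge1$. From $(x,u)$ at time $t$,
$$X_{t+1}=\begin{cases}\frac34+u\,a(x^1)&\text{with probability }\frac12,\\ \operatorname{clip}\big(u\,b_t(x)+\sigma_t\xi\big)&\text{with probability }\frac12.\end{cases}\tag{3}$$
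The criterion is the $D$-discounted sum given by $\mathcal G\equiv0$ and
$$\mathcal R_{t,s}(y,x,u)=D(s-t)\Big(\frac{x^1}2-\frac{D(1)\,u\,a(x^1)}4\Big),\qquad\mathcal F_t(y,x)=D(T-t)\frac{x^1}2.$$
Assumption 1 holds. Action $1$ has a cost now and, through the first branch of (3), a return in the next period. These cancel exactly for the player who acts, but not for her predecessor.

Fix any Markov policy and write $p_t(x)\doteq\pi_t(1\mid x)$. For real $w$, $p_t(w)$ means $p_t(\operatorname{clip}w)$. Let $W_t(w)$ be the expected reward of player $t$ from time $t+1$ onward, given $X_{t+1}=\operatorname{clip}w$. Then $|W_t|\le S$. Define
$$H_t(b)\doteq\mathbb E[W_t(b+\sigma_t\xi)],\qquad\kappa_t\doteq\sigma_tH_t'(0)=\mathbb E[\xi W_t(\sigma_t\xi)].$$

**Lemma 8 (One-Step Identities).** *For every $t\in\mathcal T$ and $x\in\mathcal X$,*
$$Q_t(x,1)-Q_t(x,0)=\tfrac12\big(H_t(b_t(x))-H_t(0)\big).\tag{4}$$
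*For every $t\le T-2$ there is a constant $c_t$ such that*
$$\Big|W_t(w)-c_t-\frac J{16}\,p_{t+1}(w)\Big|\le\frac{16S|w|}{\sigma_{t+1}},\qquad w\in\mathbb R.\tag{5}$$

*Proof.* At a time $t+1\ge1$ and a state $w\in[\frac34,1]$, the action is free of cost, and the law of the next state depends on neither $w$ nor the action. Since the policy is Markov, $W_t(w)=D(1)w/2+\text{const}$ on this interval. The same is true when $t+1=T$. The first branch of (3) therefore adds $D(1)a(x^1)/4$ to the advantage of action $1$, which cancels its cost. The second branch gives (4).

For (5), let $\widetilde W(w)$ be the expected reward of player $t$ from time $t+2$ onward, given $X_{t+2}=\operatorname{clip}w$. Let $\widetilde H(b)\doteq\mathbb E[\widetilde W(b+\sigma_{t+1}\xi)]$. As above, $\widetilde W(w)=D(2)w/2+\text{const}$ on $[\frac34,1]$. For $|w|\le\frac14$ and $p=p_{t+1}(w)$, it follows that
$$W_t(w)=c_t+\frac{D(2)-D(1)^2}{16}\,p+\frac{D(1)w}2+\frac p2\big(\widetilde H(w)-\widetilde H(0)\big).$$
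By Lemma 6(i), the last two terms are together at most $S|w|/\sigma_{t+1}$ in absolute value. Taking $w=0$ shows that $|c_t|\le S+\frac1{16}$. The left side of (5) is therefore always at most $4S$, which settles the case $|w|>\frac14$. ∎

In (4), both actions are followed by the same function $H_t$. However the later players use their tolerance $\varepsilon$, the level of $H_t$ cancels and only its slope matters. The next result shows that they cannot make this slope small.

**Proposition 9 (Amplification).** *If the Markov policy is an $\varepsilon$-SPE on average, then $|\kappa_t|\ge\kappa_*$ for all $t\in\mathcal T$. Moreover, whenever $|b_t(x)|\le3\lambda\sigma_t$,*
$$\Delta_t(x)\ge\frac{\kappa_*|b_t(x)|}{4\sigma_t}\,\big|p_t(x)-\mathbf 1\{\kappa_tb_t(x)>0\}\big|.\tag{6}$$

*Proof.* We first derive (6) from $|\kappa_t|\ge\kappa_*$. For $|b|\le3\lambda\sigma_t$, Lemma 6(i) gives
$$\Big|H_t(b)-H_t(0)-\frac{\kappa_tb}{\sigma_t}\Big|\le\frac{Sb^2}{2\sigma_t^2}\le\frac{\kappa_*|b|}{2\sigma_t}.$$
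By (4), the advantage of action $1$ has the sign of $\kappa_tb_t(x)$ and size at least $\kappa_*|b_t(x)|/(4\sigma_t)$. This proves (6). We now bound $\kappa_t$ by backward induction.

(*Base step*) We have $W_{T-1}(w)=D(1)\operatorname{clip}(w)/2$ and $\sigma_{T-1}=1$. Hence $\kappa_{T-1}=\frac12D(1)\,\mathbb P(|\xi|\le1)\ge\kappa_*$.

(*Inductive step*) Let $t\le T-2$ and suppose that $|\kappa_{t+1}|\ge\kappa_*$. With probability at least $\frac12$ we have $b_t(X_t)=0$. For $t=0$ this happens when $X_0^1<0$, and for $t\ge1$ it happens after the first branch of (3). So the law of $X_{t+1}$ dominates one quarter of the law of $\operatorname{clip}(\sigma_t\xi)$.

For $|\xi|\le3$ we have $b_{t+1}(\sigma_t\xi)=\lambda\sigma_{t+1}\xi$. Applying (6) at time $t+1$,
$$\varepsilon\ge\mathbb E[\Delta_{t+1}(X_{t+1})]\ge\frac{\kappa_*\lambda}{16}\,\mathbb E\big[|\xi|\,|p_{t+1}(\sigma_t\xi)-\mathbf 1\{\kappa_{t+1}\xi>0\}|\,;\,|\xi|\le3\big].$$
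Since $16/(\kappa_*K)\le\frac1{20}$, Lemma 6(ii) gives $|\mathbb E[\xi p_{t+1}(\sigma_t\xi)]|\ge\frac13$. By (5),
$$|\kappa_t|\ge\frac{|J|}{48}-16S\lambda\ge\frac{|J|}{48}-\frac{|J|}{192}=\frac{|J|}{64}\ge\kappa_*.\qquad∎$$

We are now ready for the main lower bound.

**Theorem 10 (Markov Lower Bound).** *Let $T\ge2$, let $D$ satisfy (2), and let $\varepsilon\le\kappa_*/(48SK)$. Suppose that on each problem (3) a learner outputs, with probability at least $3/4$, a Markov policy that is an $\varepsilon$-SPE on average. Then*
$$N\ge8^{-d-1}(K\varepsilon)^{-(dT+2)}.$$

*Proof.* The number $\kappa_0$ depends only on the output policy and on the dynamics after time $0$, which do not involve $\theta$. So the learner knows $\kappa_0$. Let $\hat\theta_i$ be $\operatorname{sign}\kappa_0$ if the average of $p_0$ over the $i$th core is at least $\frac12$, and $-\operatorname{sign}\kappa_0$ otherwise, with $\operatorname{sign}0=1$.

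Suppose that the learner succeeds, and let $f$ be the fraction of indices with $\hat\theta_i\ne\theta_i$. On the cores, $|b_0|=\lambda\sigma_0$. By (6), the average gap on each wrongly decoded core is at least $\kappa_*\lambda/8$. Hence $\varepsilon\ge2^{-d-1}f\kappa_*\lambda/8$, that is, $f\le\frac1{16}$.

The parameter $\theta$ enters the answers only through a shift, of size at most $h$, of a normal variable with variance $\sigma_0^2$. Lemma 7(ii) gives $N\ge M/(8\lambda^2)$, and $M\ge(8\lambda^T)^{-d}$. ∎

**Corollary 11 (Two-Player Games).** *The lower bound $c\,\varepsilon^{-(dT+2)}$ also holds for general-sum games between two TC players who move alternately.*

*Proof.* Keep (3), and take $\mathcal R_{t,s}=\mathbf 1\{s-t\text{ odd}\}\,u\,a(x^1)/4$ and $\mathcal F_t=\psi(x^1)$. This is a game in which action $1$ pays the mover's opponent. Now $W_t$ and $\widetilde W$ are constant on $[\frac34,1]$, so Lemma 8 holds with $J=1$ and $S=T+1$. The base step becomes $\kappa_{T-1}=\mathbb E[\xi\psi(\xi)]>0$. With $\kappa_*\doteq\min\{\kappa_{T-1},\frac1{64}\}$, the rest is unchanged. ∎

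**Remark 12 (Scope of the Lower Bound).** The constant $K$ does not depend on $T$. For a summable discount function, the bound is therefore exponential in $T$ at a fixed accuracy. The proof also limits the size of the actor. One Markov policy serves only those $\theta$ within Hamming distance $M/16$ of its $\hat\theta$, so a family of Markov actors that covers all the problems (3) needs $\Omega(M)$ bits of parameters.

As usual for minimax bounds, the hard problems depend on $\varepsilon$. Their small early noise is essential. If the transition laws are Lipschitz in total variation with a fixed constant, then $Q_t$ is Lipschitz uniformly over Markov policies, and Algorithm 1 below with constant $L_t$ has exponent $d+2$.

### 3.3 Policies with Memory

**Theorem 13 (Lower Bounds with Memory).** *Let $T\ge2$ and allow memory. For small $\varepsilon$, we have $N(\varepsilon)\ge c\,\varepsilon^{-(d+2)}$ for TC problems and $N(\varepsilon)\ge c\,\varepsilon^{-(2d+2)}$ for general $\mathcal G$.*

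*Proof.* Let $x_i$ be the centre of $C_i$.

*The TC bound.* Take $h=5\varepsilon$ and $\Theta=\{-1,1\}$. Let $X_1=\operatorname{clip}(u\,b_\theta(x)+\xi)$, freeze the state afterwards, and give every player the terminal reward $X_T^1$ only. At $x_i$, the advantage of action $1$ is $\mathbb E[\operatorname{clip}(\theta_ih+\xi)]$. It has the sign of $\theta_i$ and size at least $h/2>2\varepsilon$. So an $\varepsilon$-SPE plays $1$ at $x_i$ with probability above $\frac12$ exactly when $\theta_i=1$. Now apply Lemma 7(ii) with $\sigma=1$.

*The general bound.* Take $\sigma=20\varepsilon$, $\eta=5\varepsilon$, $h=240\eta\sigma$ and $\Theta=\{0,\frac1{60},\dots,1\}$. Let $X_1=-1$ after action $0$, and $X_1=\operatorname{clip}(b_\theta(x)+\sigma\xi)$ after action $1$. Let $X_2=U_1a(X_1^1)$, and freeze the state afterwards. The only nonzero parts of the criterion are
$$\mathcal R_{1,1}(y,x,u)=u\,x^1,\qquad\mathcal G_0(y,z)=\eta\sin(z^1/\eta).$$

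For the output policy, let $p_i(w)$ be the probability that $U_1=1$, given $X_0=x_i$, $U_0=1$ and $X_1=\operatorname{clip}w$. This function does not involve $\theta$. To player $0$ at $x_i$, action $0$ is worth $0$ and action $1$ is worth
$$\eta\sin\big(\mu_i(\theta_ih)/\eta\big),\qquad\text{where }\mu_i(b)\doteq\mathbb E[(a\,p_i)(b+\sigma\xi)].$$

The equilibrium condition of player $1$ does not involve $\theta$ either. We may assume that it holds, since otherwise the learner fails. It gives $|w|\,|p_i(w)-\mathbf 1\{w>0\}|\le\varepsilon$ for $|w|\le1$. Lemma 6(ii), applied to $4a\,p_i$, yields $\sigma\mu_i'(0)\ge\frac1{12}$. By Lemma 6(i), $\sigma\mu_i'\in[\frac1{24},\frac14]$ on $[0,\sigma/6]$, and this interval contains $[0,h]$ for small $\varepsilon$.

As $\theta_i$ runs through $\Theta$, the phase $\mu_i(\theta_ih)/\eta$ therefore increases by at least $10$, in steps of at most $1$. Its sine takes a value at least $\frac12$ and a value at most $-\frac12$. Whatever player $0$ does at $x_i$, there is thus a value $\hat\theta_i\in\Theta$, determined by the policy, for which her gap is at least $\eta/4>\varepsilon$.

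Success requires $\theta_i\ne\hat\theta_i$ for all $i$. By Lemma 7(i), this has posterior probability
$$\prod_i\big(1-\rho_i(\hat\theta_i)\big)\le\exp\big(-M(\tfrac1{61}-\bar\delta)\big).$$
Markov's inequality gives $\frac34\le122\,\mathbb E[\bar\delta]+e^{-M/122}$. Hence $N\ge cM\sigma^2/h^2$ for small $\varepsilon$. Finally, $h/\sigma=1200\varepsilon$ and $h=24000\varepsilon^2$. ∎

### 3.4 Chapter Summary

Under a Markov policy, each player must react to displacements that are smaller by a factor of order $\varepsilon$ than those to which her successor reacts. Player $0$ must therefore resolve about $\varepsilon^{-dT}$ cells, at a cost of $\varepsilon^{-2}$ samples each. With memory, a nonlinear $\mathcal G$ still forces one such amplification.

## 4 Training Algorithms

In this section, we match each lower bound by a variant of BPI. An *$h$-net* is a set $\mathcal Z\subset\mathcal X$ of at most $(2/h)^d$ points such that the point $[x]\in\mathcal Z$ nearest to any $x$ satisfies $|x-[x]|\le h$. Ties are broken by fixed rules, and $\varepsilon\le\frac12$.

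### 4.1 Smoothed BPI

Set $\eta\doteq\varepsilon/5$, $B\doteq2(T+2)$ and $L_t\doteq B(8AB/\eta)^{T-1-t}$.

**Algorithm 1 (Smoothed BPI).** For $t=T-1,\dots,0$:

1. *Evaluation.* For each $g$ in an $(\eta/L_t)$-net and each $u$, simulate $n$ trajectories from $(t,g,u)$ under $\pi_{t+1},\dots,\pi_{T-1}$. Replace both expectations in (1) by sample means to obtain $\widetilde Q_t(g,u)$.
2. *Extension.* Set $\widehat Q_t(x,u)\doteq\min_g\{\widetilde Q_t(g,u)+L_t|x-g|\}$.
3. *Improvement.* Set $\pi_t(u\mid x)\propto\big(\widehat Q_t(x,u)-\max_{u'}\widehat Q_t(x,u')+\eta\big)_+$.

**Theorem 14.** *With $O(\varepsilon^{-(dT+2)}\log(1/\varepsilon))$ queries, Algorithm 1 outputs a Markov $\varepsilon$-SPE with probability at least $3/4$.*

*Proof.* The weights in Step 3 at time $s$ are $2L_s$-Lipschitz and sum to at least $\eta$. Hence
$$\mathrm{TV}\big(\pi_s(\cdot\mid x),\pi_s(\cdot\mid x')\big)\le2AL_s|x-x'|/\eta.$$
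Run trajectories from $(t,x,u)$ and $(t,x',u)$ with the same noises, and couple their actions maximally. While the actions agree, the states stay within $|x-x'|$ of each other. If $P$ is the probability that the actions ever differ, then
$$|Q_t(x,u)-Q_t(x',u)|\le B\big(|x-x'|+P\big)\le B\Big(1+\frac{2A}\eta\sum_{s>t}L_s\Big)|x-x'|\le L_t|x-x'|.$$

Each net has $O(\varepsilon^{-dT})$ points. By Hoeffding's inequality and a union bound, $n=O(\varepsilon^{-2}\log(1/\varepsilon))$ ensures that $|\widetilde Q_t-Q_t|\le\eta$ on all nets with probability at least $3/4$. On this event, $Q_t-\eta\le\widehat Q_t\le Q_t+3\eta$ everywhere. So every action of positive probability is within $5\eta=\varepsilon$ of the best. ∎

### 4.2 BPI with a Record of the Last Deviation

Let $\mathcal G\equiv0$. The tolerance $\varepsilon$ lets a player act as though she were at any nearby net point. After a deviation, the later players will use this freedom against the deviator. The freedom used against player $t$ exceeds that used against any earlier player, by enough to cover the discretization error.

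Take an $h$-net $\mathcal Z$, with
$$\eta\doteq\frac\varepsilon{4(T+1)},\qquad h\doteq\frac\varepsilon{8(T+1)^23^T},\qquad r_t\doteq(3^{t+1}-1)(T+1)h.$$
Then $r_{-1}=0$ and $r_t=3r_{t-1}+2(T+1)h$. A *label* $i=(\tau,y)\in\mathcal T\times\mathcal Z$ refers to the rewards $\mathcal R_{\tau,s}(y,\cdot,\cdot)$ and $\mathcal F_\tau(y,\cdot)$. Below, $g,g',z$ range over $\mathcal Z$.

**Algorithm 2 (BPI with Punishment).**

1. *Sampling.* Query each $(s,g,u)$ $n$ times. Let $\widehat P_sf(g,u)$ be the mean of $f$ over the answers.
2. *Backward pass.* Set $v^i_T(g)\doteq\mathcal F_\tau(y,g)$. For $s=T-1,\dots,0$ and all labels $i=(\tau,y)$ with $\tau\le s$, compute
$$\begin{aligned}w^i_{s+1}(x)&\doteq\max\{v^i_{s+1}(g'):|g'-x|\le2h\},\\ q^i_s(g,u)&\doteq\mathcal R_{\tau,s}(y,g,u)+\widehat P_sw^i_{s+1}(g,u),\\ \alpha_s(z)&\in\arg\max_u\ \max\{q_s^{(s,z)}(g,u):|g-z|\le r_{s-1}\},\\ v^i_s(g)&\doteq\min\{q^i_s(g,\alpha_s(z)):|z-g|\le r_\tau\}.\end{aligned}$$
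Let $z^i_s(g)$ attain the last minimum, and let $z^\varnothing_s(g)\doteq g$.
3. *Policy.* The memory at time $s$ is $\varnothing$ or a label with $\tau<s$, and $m_0=\varnothing$. At $(s,x,m)$, put $z=z_s^m([x])$ and prescribe $\alpha_s(z)$. If another action is taken, the memory becomes $(s,z)$. Otherwise it is unchanged.

The function $w^i_{s+1}$ is bounded by $T+1$ and depends only on samples taken at times after $s$. By Hoeffding's inequality, $n=O(\varepsilon^{-2}\log(1/\varepsilon))$ ensures that with probability at least $3/4$,
$$\big|\widehat P_sw^i_{s+1}(g,u)-\mathbb E[w^i_{s+1}(\varphi_s(g,u,\omega_s))]\big|\le\eta\quad\text{for all }s,i,g,u.\tag{7}$$

Let $V^{i,m}_s(x,u)$ be the true expected reward of label $i$ from time $s$ onward, when $X_s=x$, $U_s=u$, and all later actions are those prescribed under memory $m$.

**Lemma 15 (Two-Sided Comparison).** *Assume (7). Let $i=(t,y)$, let $m$ be a memory admissible at time $t$, and let $s\ge t$. Then*
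$$V_s^{i,i}(x,u)\le q_s^i([x],u)+(T-s+1)(\eta+h),\tag{8}$$
*and, whenever $|g-x|\le2r_{t-1}+h+2h(s-t)$,*
$$q_s^i(g,u)\le V_s^{i,m}(x,u)+(T-s+1)(\eta+r_t).\tag{9}$$

*Proof.* We use backward induction on $s$. Put $q_T^i(g,\cdot)\doteq v_T^i(g)$, and let $V_T$ be the terminal reward. For $s=T$, both claims follow from the Lipschitz property of $\mathcal F$. For $s<T$, let $X'=\varphi_s(x,u,\omega_s)$ and $Y'=\varphi_s(g,u,\omega_s)$, so that $|X'-Y'|\le|x-g|$.

For (8), take $g=[x]$. The action $U'$ prescribed at $X'$ under memory $i$ satisfies $q^i_{s+1}([X'],U')=v^i_{s+1}([X'])$. This is at most $w^i_{s+1}(Y')$, because $|[X']-Y'|\le2h$. Apply the induction hypothesis and take expectations. The use of (7) costs $\eta$, and moving the current reward from $x$ to $g$ costs $h$.

For (9), choose $g'$ with $|g'-Y'|\le2h$ and $w^i_{s+1}(Y')=v^i_{s+1}(g')$. Then
$$|g'-X'|\le2r_{t-1}+h+2h(s+1-t).$$
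If $s+1<T$, the action prescribed at $X'$ under memory $m$ is $U'=\alpha_{s+1}(z')$ for some $z'$ with $|z'-X'|\le r_{t-1}+h$. Hence $|z'-g'|\le3r_{t-1}+2(T+1)h=r_t$. So $z'$ competes in the minimum that defines $v^i_{s+1}(g')$, and
$$w^i_{s+1}(Y')\le q^i_{s+1}(g',U')\le V^{i,m}_{s+1}(X',U')+(T-s)(\eta+r_t).$$
This also holds when $s+1=T$. Take expectations. The use of (7) costs $\eta$, and the current reward costs $|g-x|\le r_t$. ∎

**Theorem 16.** *Let $\mathcal G\equiv0$. With $O(\varepsilon^{-(d+2)}\log(1/\varepsilon))$ queries, Algorithm 2 outputs a deterministic $\varepsilon$-SPE with probability at least $3/4$.*

*Proof.* The algorithm makes $TA|\mathcal Z|n$ queries. Assume (7) and fix an admissible $(t,x,m)$. Put $z=z^m_t([x])$, $i=(t,z)$ and $u^*=\alpha_t(z)$. Note that $|[x]-z|\le r_{t-1}$. By the definition of $\alpha_t$, there is $g^*$ with $|g^*-z|\le r_{t-1}$ such that $q^i_t([x],u)\le q^i_t(g^*,u^*)$ for all $u$. Since $|g^*-x|\le2r_{t-1}+h$, Lemma 15 gives
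$$V_t^{i,i}(x,u)\le V_t^{i,m}(x,u^*)+2(T+1)(\eta+r_t).$$
A deviation $u\ne u^*$ leads to memory $i$, while $u^*$ keeps memory $m$. Thus the two values $V$ are $Q_t(x,m,u)$ and $Q_t(x,m,u^*)$, except that the first argument of the rewards is $z$ instead of $x$. This changes each by at most $(T+1)r_t$. Therefore
$$\Delta_t(x,m)\le2(T+1)\eta+4(T+1)r_{T-1}\le\varepsilon.\qquad∎$$

The bound holds for every memory, so the punishments are credible up to $\varepsilon$. If nobody deviates, the observed behaviour is the deterministic Markov rule $\alpha_t([x])$. Memory is used only off the path of play, and yet Theorem 10 shows that it cannot be dropped.

### 4.3 BPI with a Guide

For general $\mathcal G$, we solve a finite model exactly and let a state of that model, the *guide*, follow the true state. The guide must stay close to the true state and also reproduce the expectations of the finite model. The next lemma finds such a coupling without estimating whole transition laws. Its proof is the multiplicative-weights method of Freund and Schapire (1999), run on samples.

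**Lemma 17 (Learning a Coupling).** *Let $\mu$ be a law on a finite set $\mathcal Z$. Let $\Gamma(g)\subset\mathcal Z$ be known nonempty sets, and let $\ell_1,\dots,\ell_k:\mathcal Z\to[-1,1]$ be known functions. Call a kernel $\Lambda$ feasible if $\Lambda(\Gamma(g)\mid g)=1$ for all $g$. Suppose that some feasible $\Lambda^*$ has $\mu\Lambda^*\ell_j\le\eta$ for all $j$. Then from $n=O(\eta^{-2}\log(2k/\delta))$ samples of $\mu$ one can compute a feasible $\Lambda$ that, with probability at least $1-\delta$, has $\mu\Lambda\ell_j\le2\eta$ for all $j$.*

*Proof.* Let $g_1,\dots,g_n$ be the samples. In round $r$, let $\beta_r$ be the probability vector on $\{1,\dots,k\}$ given by exponential weights for the past gains $\ell_j(f_{r'}(g_{r'}))$, $r'<r$. For every $g$, let $f_r(g)$ minimize $\sum_j\beta_r(j)\ell_j$ over $\Gamma(g)$. The standard regret bound is
$$\max_j\sum_r\ell_j(f_r(g_r))\le\sum_r\sum_j\beta_r(j)\,\ell_j(f_r(g_r))+\sqrt{2n\log k}.$$
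Since $f_r$ is a pointwise minimizer, the $r$th term on the right has conditional mean at most $\sum_j\beta_r(j)\,\mu\Lambda^*\ell_j\le\eta$. On the left, $\ell_j(f_r(g_r))$ has conditional mean $\mu(\ell_j\circ f_r)$. Azuma's inequality for these $k+1$ sums gives, with probability at least $1-\delta$,
$$\max_j\frac1n\sum_r\mu(\ell_j\circ f_r)\le\eta+O\big(\sqrt{\log(2k/\delta)/n}\big).$$
Let $\Lambda$ apply $f_r$ for a uniformly random $r$. ∎

Set $\eta\doteq\varepsilon/(44(T+2)^2)$ and $h\doteq\eta^2/d$, and take an $h$-net $\mathcal Z$. To *blur* a state $x'$ is to replace it by $[\operatorname{clip}(x'+\eta\zeta)]$, with $\zeta$ uniform on $[-1,1]^d$. This moves it by at most $\eta+h$. Let $\bar P_t(x,u)$ be the law of the blurred next state. Coupling with common noises gives two facts:

- **(a)** $\mathrm{TV}\big(\bar P_t(x,u),\bar P_t([x],u)\big)\le dh/(2\eta)=\eta/2$.
- **(b)** For $g,z\in\mathcal Z$, the laws $\bar P_t(g,u)$ and $\bar P_t(z,u)$ can be coupled within distance $|g-z|+2h$.

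**Algorithm 3 (BPI with a Guide).**

1. *Finite model.* For each $(t,z,u)$ with $z\in\mathcal Z$, let $\widehat P_t(z,u)$ be the empirical law of $n$ blurred samples. Solve the resulting finite TIC problem by backward induction. Let $\alpha_t(z)$ be the deterministic SPE found and $\widehat Q_t$ its action values.
2. *Test functions.* Let $\mathcal V_{t+1}$ consist of the following functions of the time-$(t+1)$ state of the finite model under $\alpha$: the expected remaining reward of each label $(\tau,y)$ with $\tau\le t$, and the expectation of each coordinate of the terminal state.
3. *Coupling.* Draw $n$ fresh samples of each $\bar P_t(g,u)$, $g\in\mathcal Z$. For every $z\in\mathcal Z$, obtain $\Lambda_{t,g,z,u}$ from Lemma 17 with $\mu=\bar P_t(g,u)$ and
$$\Gamma(g')=\{z':|z'-g'|\le|g-z|+2h\},\qquad\ell=\pm\frac{v-\widehat P_t(z,u)v}{2(T+1)},\quad v\in\mathcal V_{t+1}.$$
4. *Policy.* The memory is a guide $Z_t\in\mathcal Z$, with $Z_0=[X_0]$. Prescribe $\alpha_t(Z_t)$. After any action $U_t$, blur $X_{t+1}$ to $g'$ and draw $Z_{t+1}$ from $\Lambda_{t,[X_t],Z_t,U_t}(\cdot\mid g')$.

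**Theorem 18.** *For general $\mathcal G$, Algorithm 3 outputs an $\varepsilon$-SPE with probability at least $3/4$ using at most*
$$C_d\,A\,T^{4d+5}\,\varepsilon^{-(2d+2)}\log(AT/\varepsilon)$$
*queries, where $C_d$ depends only on $d$.*

*Proof.* The set $\mathcal V_{t+1}$ has at most $T|\mathcal Z|+d$ members. They are bounded by $T+1$ and depend only on samples taken at times after $t$. Take $n=O(\eta^{-2}\log(dTA|\mathcal Z|))$. By Hoeffding's inequality, with probability at least $7/8$,
$$|\bar P_t(z,u)v-\widehat P_t(z,u)v|\le2(T+1)\eta\quad\text{for all }t,z,u\text{ and }v\in\mathcal V_{t+1}.$$
On this event, the coupling (b) supplies the kernel $\Lambda^*$ of Lemma 17. By a union bound, all applications of the lemma then succeed with conditional probability at least $7/8$. Assume that both events occur. The number of queries is $2TA|\mathcal Z|n$, as claimed.

Along any sequence of states and actions,
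$$|Z_{t+1}-X_{t+1}|\le\big(|[X_t]-Z_t|+2h\big)+(\eta+h)\le|Z_t-X_t|+5\eta.$$
So we may take as admissible the guides with $|z-x|\le5(t+1)\eta$. By Lemma 17 and (a), for every action $u$ and every $v\in\mathcal V_{t+1}$,
$$\big|\mathbb E[v(Z_{t+1})\mid X_t=x,Z_t=z,U_t=u]-\widehat P_t(z,u)v\big|\le6(T+1)\eta.\tag{10}$$

Fix $(t,x,z,u)$, and evaluate (1) on the path of the guide, with $z$ in place of $x$. Telescope (10) over the remaining periods. The expected reward of the label $(t,z)$, and each coordinate of $\mathbb E[Z_T]$, are then within $6T(T+1)\eta$ of their values in the finite model. So this evaluation is within $12T(T+1)\eta$ of $\widehat Q_t(z,u)$.

Passing from the guide to the true path changes (1) by at most $2(T+2)\cdot5(T+1)\eta$. Therefore
$$|Q_t(x,z,u)-\widehat Q_t(z,u)|\le22(T+2)^2\eta=\varepsilon/2.$$
Since $\alpha_t(z)$ maximizes $\widehat Q_t(z,\cdot)$, the gap is at most $\varepsilon$. ∎

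### 4.4 Chapter Summary

Theorems 14, 16 and 18 match Theorems 10 and 13, which proves Theorem 5. The constant in Theorem 16 contains a factor $3^{dT}$, while that of Theorem 18 is polynomial in $T$. For a summable discount function satisfying (2) and a fixed small $\varepsilon$, memory thus reduces the sample size from exponential to polynomial in $T$.

Turn-based games are a special case of $\mathcal G\equiv0$, and in them one-step gaps of $\varepsilon$ bound the gain from any deviation by $T\varepsilon$. With Corollary 11, the exponents for two-player alternating games are therefore $dT+2$ for Markov perfect equilibria and $d+2$ for subgame perfect equilibria.

## 5 An Illustrative Example: The Mean-Variance Criterion

This section shows that amplification also occurs when all players have the same undiscounted mean-variance criterion.

### 5.1 Problem Formulation

Let $d\ge2$ and $\gamma>0$. Write $(w,y)$ for the first two coordinates of the state, a factor and the wealth. The other coordinates are zero after time $0$. Every player maximizes
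$$\mathbb E[Y]-\tfrac\gamma2\operatorname{Var}(Y),\qquad Y\doteq w_T+y_T.\tag{11}$$
This has the form (1). It meets Assumption 1 after division by $2+4\gamma$, which only rescales $\varepsilon$.

Put $j\doteq\sqrt\varepsilon$, $\nu\doteq1/(2T)$ and $k\doteq3/(\gamma\nu)$. For a large constant $K$, put $\lambda\doteq Kj$, $\sigma_t\doteq\lambda^{T-1-t}$ and $h\doteq\lambda^T$. Let $b_0\doteq b_\theta$ with $\theta\in\{-1,1\}^M$, and let $b_t(x)\doteq w$ for $t\ge1$. With $\zeta_t$ uniform on $[-1,1]$ and $\xi_t$ standard normal, all independent,
$$\begin{aligned}y_{t+1}&=\operatorname{clip}\big(y_t+\nu\zeta_t+jU_t(1+k\zeta_t)\big),\\ w_{t+1}&=\operatorname{clip}\big(U_t\zeta_tb_t(X_t)+\sigma_t\xi_t\big)\quad(t\le T-2),\qquad w_T=jU_{T-1}w_{T-1}.\end{aligned}$$
At time $0$, $y_0$ is read as $0$ in the first line. These maps are non-expansive. Action $1$ takes a small risky position and correlates the factor with the wealth shock. It matters through a hedging effect of the kind identified by Basak and Chabakauri (2010).

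For small $\varepsilon$ the region $|y_t|\le t/T$ is invariant, and wealth is never clipped in it. We work in this region.

### 5.2 Sample Complexity

**Theorem 19.** *Let $d\ge2$, $T\ge2$ and $\gamma>0$. For the criterion (11), learning a Markov $\varepsilon$-SPE requires $\Omega(\varepsilon^{-(dT/2+1)})$ queries. With memory, $O(\varepsilon^{-(2d+2)}\log(1/\varepsilon))$ queries suffice.*

*Proof.* The second claim is Theorem 18. For the first, fix a Markov $\varepsilon$-SPE, and let $p_t$ be its probability of action $1$. The constants in $O(\cdot)$ below depend only on $\gamma$ and $T$.

*Step 1: Expansion in $j$.* From time $t$ and wealth $y$,
$$Y=y+\nu\sum_{l\ge t}\zeta_l+j\Big(\sum_{r\ge t}U_r(1+k\zeta_r)+U_{T-1}w_{T-1}\Big).$$
The expectation $\mathbb E[\zeta_lU_r(1+k\zeta_r)]$ equals $\mathbb E[\zeta_lU_r]$ if $l<r$, equals $k\,\mathbb E[U_r]/3$ if $l=r$, and vanishes if $l>r$. Since $\gamma\nu k/3=1$, the terms $\mathbb E[U_r]$ in the mean and in the variance cancel. Thus $Q_t(x,u)=y+\text{const}+j\,\mathbb E[\Xi_t]+O(j^2)$, where
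$$\Xi_t\doteq U_{T-1}w_{T-1}\Big(1-\gamma\nu\sum_{l\ge t}\zeta_l\Big)-\gamma\nu\sum_{t\le l<r\le T-1}\zeta_lU_r.$$

*Step 2: The advantage.* Let $t\le T-2$ and $b=b_t(x)$, with $|b|\le\sigma_t$. Let $f(\zeta,w',y')$ be affine in $\zeta$ with coefficients that are $O(1)$, and read its second argument after clipping. We claim that
$$\mathbb E[f(\zeta_t,X_{t+1})\mid x,u]=\mathbb E[f(\zeta,u\zeta b+\sigma_t\xi,y+\nu\zeta)]+O(j).\tag{12}$$
Indeed, $y_{t+1}=y+\nu\zeta'$ with $\zeta'=\zeta_t+ju(1+k\zeta_t)/\nu$. Replacing $\zeta_t$ by $\zeta'$ costs $O(j)$ in the first argument of $f$, and also in the second by Lemma 6(i). The law of $\zeta'$ is within $O(j)$ of that of $\zeta_t$ in total variation. This proves (12).

Since the policy is Markov, $\Psi_t(\zeta,w',y')\doteq\mathbb E[\Xi_t\mid\zeta_t=\zeta,X_{t+1}=(w',y')]$ is such a function, and it is the same for both actions. By (12) and Lemma 6(i),
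$$Q_t(x,1)-Q_t(x,0)=j\Big(\kappa_t(y)\frac b{\sigma_t}+O\Big(\frac{b^2}{\sigma_t^2}+j\Big)\Big),\qquad\kappa_t(y)\doteq\mathbb E[\zeta\xi\,\Psi_t(\zeta,\sigma_t\xi,y+\nu\zeta)].\tag{13}$$
Because $\mathbb E[\Xi_{T-1}]=uw$, the expansion also holds for $t=T-1$, with $\kappa_{T-1}\equiv1$.

*Step 3: Only the next player matters.* For $t\le T-2$, there is a function $c$ such that
$$\Psi_t(\zeta,w',y')=-\gamma\nu\zeta\,p_{t+1}(w',y')+c(\zeta,y')+O\big(j+|w'|/\sigma_{t+1}\big).$$
To see this, consider $\Xi_t+\gamma\nu\zeta_tU_{t+1}$. If $t=T-2$, it is $O(|w'|)$. If $t<T-2$, it does not contain $U_{t+1}$, and its conditional expectation given $(\zeta_t,\zeta_{t+1},X_{t+2})$ is affine in $\zeta_{t+1}$ with bounded coefficients. For $|w'|\le\sigma_{t+1}$, apply (12) at time $t+1$ and remove the shift $U_{t+1}\zeta w'$ by Lemma 6(i). What remains depends on neither $w'$ nor $U_{t+1}$. For $|w'|>\sigma_{t+1}$ the estimate is trivial.

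Since $\mathbb E[\xi]=0$, we obtain
$$\kappa_t(y)=-\gamma\nu\,\mathbb E[\zeta^2\xi\,p_{t+1}(\sigma_t\xi,y+\nu\zeta)]+O(j+\lambda).\tag{14}$$

*Step 4: Amplification.* Let $\kappa_*\doteq\min\{1,\gamma\nu/10\}$ and $\iota_t\doteq(-1)^{T-1-t}$. We show by backward induction that $\iota_t\kappa_t(y)\ge\kappa_*$ for all $|y|\le t/T$. This holds at $T-1$. Assume it at $t+1$, and take $\varepsilon$ so small that $K^2j\le1$ and $3\lambda\le1$.

By (13), for $|\xi|\le3$ the advantage of player $t+1$ at $(\sigma_t\xi,y')$ is within $C\varepsilon$ of $\varepsilon K\kappa_{t+1}(y')\xi$, where $C=C(\gamma,T)$. Her gap is at most $\varepsilon$, and so
$$\big(K\kappa_*|\xi|-C\big)\,\big|p_{t+1}(\sigma_t\xi,y')-\mathbf 1\{\iota_{t+1}\xi>0\}\big|\le1.$$
Choose $K=20(C+1)/\kappa_*$. Then Lemma 6(ii) applies for every $y'$. Since $\mathbb E[\zeta^2]=\frac13$, (14) gives $\iota_t\kappa_t(y)\ge\gamma\nu/9-O(j+\lambda)$. This is at least $\kappa_*$ for small $\varepsilon$.

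*Step 5: Decoding.* At the centre of $C_i$, (13) shows that the advantage of player $0$ has the sign of $\iota_0\theta_i$ and size at least $\varepsilon(K\kappa_*-C)>2\varepsilon$. So the policy reveals every $\theta_i$. Lemma 7(ii) with $\sigma=\sigma_0$ gives
$$N\ge\frac M{8\lambda^2}\ge8^{-d-1}(K\sqrt\varepsilon)^{-(dT+2)}.\qquad∎$$

### 5.3 Chapter Summary

For the mean-variance criterion, the Markov exponent lies between $dT/2+1$ and $dT+2$, while the exponent with memory is at most $2d+2$. The two are separated for every $T\ge6$.

## 6 Conclusions and Future Works

We have found the minimax rates for learning approximate SPE policies with continuous states under Assumption 1. No method with a Markov actor can avoid the exponent $dT+2$ on this class. Guarantees for such methods must therefore use more structure, such as noise of a fixed size or a parametric model. Without that structure, a small memory is enough to remove the horizon from the exponent.

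Several questions remain. We do not know whether, for $\mathcal G\equiv0$, the exponent $d+2$ can be attained with a constant polynomial in $T$. The exact exponents for the mean-variance criterion are open. Our lower bounds also apply to learning from episodes, but our algorithms use a simulator and finitely many actions. Online exploration and continuous actions are natural next steps.
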